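# The Optimal Number of Oracle Calls for Speculative Decoding of Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative Decoding pays one call to the target model per rejection, and Yin, Chen, Huang and Wang proved that no unbiased token-by-token rule rejects less often. This cost typically grows linearly with the horizon $T$, even on the non-stationary Markov chains with which they illustrate it. We determine how far it can be reduced on such chains when the decoder may use the same oracle in any way. Suppose that the target has $S$ states and mixes in $\tau$ steps, and that Speculative Decoding needs $k$ calls to advance by one mixing time. For fixed $\tau\ge k\ge2$, we prove that the minimax number of calls is
$$\min\{T,\ S^{(1-1/k)/2}\}$$
up to a logarithmic factor. The upper bound is attained by an exactly unbiased decoder. The lower bound holds for every adaptive randomized algorithm and, for long outputs, survives any constant total variation bias below one.

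## 1 Introduction

Autoregressive sampling needs one pass of the target model $q$ per token. Speculative Decoding (SD) [2, 3] saves passes by letting a cheap draft model $p$ propose tokens, which the target then checks in parallel. Yin, Chen, Huang and Wang [1] study it in a model where drafting is free and one *oracle call* scores a whole sequence. They show that the expected number of rejections is a sum of total variation distances, and that no unbiased token-by-token acceptance rule does better. Every rejection triggers a call, so this settles the running time within their class.

A call, however, returns a next-token distribution at every position, and SD discards all those that follow the first rejection. If the target is a Markov chain, they are rows of its transition matrices and stay valid for the rest of the run. The simulation in [1] uses non-stationary chains with 7 states and horizon 50, on which SD makes 16.41 rejections on average. Seven calls would reveal that entire target. With $S$ states this shortcut takes $S$ calls and ignores the draft, which leads to our question:

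*How many oracle calls does decoding a Markov target require, and how does the answer depend on the quality of the draft?*

We answer it for rapidly mixing targets. Let $k$ be the number of calls that SD spends on one mixing time $\tau$, and put $D=S^{1-1/k}$. For fixed $\tau\ge k\ge 2$, our contributions are the following.

We give an unbiased decoder that makes $O(\sqrt{D\log T}+\log T)$ calls (Theorem 1). It samples short target trajectories throughout the horizon and joins them by multi-draft verification.

We prove that every unbiased decoder needs $\Omega(\min\{T,\sqrt D\})$ calls (Theorem 2). The rejection count of [1] therefore still governs the optimal cost, but it does so through the exponent of $S$. Two calls per mixing time give $S^{1/4}$, three give $S^{1/3}$, and the exponent tends to $1/2$. Without mixing, the answer is $\min\{T,S\}$ (Proposition 1).

Finally, we show that on long outputs a bias of $\delta$ saves essentially only the trivial factor $1-\delta$ (Theorem 3).

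Appendix A sketches the main arguments, and Appendices B–D contain complete proofs.

### 1.1 Related works

**Limits of Speculative Decoding.** Block verification [4] improves on token-by-token verification, and its optimality and multi-path extensions are studied in [5]. Pankratov and Alistarh [8] and Pan [9] bound the progress per call by the logarithm of the draft budget when target rows are drawn afresh at different prefixes. These works analyze a draft-and-verify round that starts from the committed prefix. Their bounds do not cover decoders that reuse rows across prefixes. Jacobi and lookahead decoding [10, 11] do reuse computations from beyond the verified prefix. We know of no earlier minimax bound for such reuse on mixing Markov targets.

**Joining trajectories of Markov chains.** Our algorithm is closest to that of Neal [12, §2.4], who simulates time segments in parallel and joins them by coalescence. Its running time is the coalescence time of a coupling supplied by the user, which can be far longer than the mixing time. Stitching short walks is also used in distributed computing [13]. Biswas, Pyne and Rubinfeld [14] use birthday collisions to give local access to walks on regular expanders with about $\sqrt S$ probes per query, and prove a nearly matching lower bound.

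We take the segment structure and the birthday tradeoff from these works, and our selection rule is a variant of sequential multi-draft verification [6, 7]. The new points in the upper bound are exactness for an unknown chain with unknown marginals, and the reduction from $S$ to $S^{1-1/k}$. The lower bound of [14] uses a regime in which the algorithm sees no collision. Our decoders read $T$ rows per call and may see many collisions, so we need a different argument.

**Parallel sampling with stronger oracles.** Sublinear round complexity is known when the oracle returns the marginal of any coordinate given any set of others [15]. For Markov chains, bisection then takes logarithmically many rounds [16]. The oracle of [1] returns only next-token distributions.

## 2 Preliminaries

### 2.1 Background for decoding Markov chains

**Markov models.** The vocabulary $\mathcal V$ has $S\ge2$ tokens, the horizon is $T\ge2$, and $x_0\in\mathcal V$ is the prompt. The target and draft are given by stochastic matrices $q_t$ and $p_t$ for $t\in[T]$, so that $q(x_{1:T})=\prod_t q_t(x_{t-1},x_t)$. We write $q_{a:b}=q_a\cdots q_b$, and $\mu_t$ for the law of $X_t$ under $q$. Logarithms are natural, and $c,C$ denote positive absolute constants.

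**Speculative Decoding.** At step $t$, from state $u$, SD draws $v\sim p_t(u,\cdot)$ and accepts it with probability $\min\{1,q_t(u,v)/p_t(u,v)\}$. On a rejection it samples from the normalized positive part of $q_t(u,\cdot)-p_t(u,\cdot)$. By Theorem 1 of [1], the output $X$ has law $q$, and the number of rejections satisfies
$$\mathbb E[N_{\rm rej}]=\sum_{t=1}^T\mathbb E\,{\sf TV}\big(p_t(X_{t-1},\cdot),q_t(X_{t-1},\cdot)\big).\tag{1}$$

### 2.2 Problem setup

We keep the oracle of [1] and drop the restriction on how it is used.

**Definition 1.** In one *oracle call* with batch size $M$, the decoder submits $M$ sequences $y\in\mathcal V^T$. For each one it receives the rows $q_t(y_{t-1},\cdot)$ for all $t\in[T]$, where $y_0=x_0$. A *decoder* is any randomized adaptive algorithm that knows $p$ and the problem parameters, accesses $q$ only through calls, and almost surely outputs a sequence. Its number of calls is $N$.

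A call thus returns $M$ chosen rows at each step. As in [1], all other computation is free.

**Definition 2.** For integers $1\le k\le\tau\le T$, the class $\mathcal C(\tau,k)$ consists of the Markov pairs $(p,q)$ with the following two properties.

- **(A) Mixing.** Any two rows of $q_{s+1:s+\tau}$ are within total variation distance $1/4$, for every $0\le s\le T-\tau$.
- **(B) Draft quality.** Started from any state at any time $s\le T-\tau+1$, SD makes at most $k-1$ rejections in the next $\tau-1$ steps with probability at least $1/2$.

**Remark 1.** To emit $\tau$ tokens, SD uses one call plus one for each rejection among the first $\tau-1$ tokens. So (B) bounds its median cost per mixing time by $k$. By Markov's inequality, (B) holds if the sum in (1) over these $\tau-1$ steps is at most $k/2$ from every start. For $k=\tau$ it is vacuous, which covers decoding without a draft.

**Metric for measuring efficiency.** A decoder can use a hard-wired guess of $q$ as its draft, and it finishes in one call if the guess is right. We therefore use the minimax cost
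$$N^*_\delta=\inf_{\mathcal A}\ \sup_{(p,q)\in\mathcal C(\tau,k)}\mathbb E^{\mathcal A}[N].$$
The infimum is over decoders whose output law is within total variation distance $\delta$ of $q$ on every instance of the class. Throughout,
$$D=S^{1-1/k},\qquad D_*=\min\Big\{D,\ \frac{S}{k\log S}\Big\}.$$
For fixed $k$ and large $S$, these two quantities are equal.

## 3 Analysis on Efficiency and Optimality for Markov Targets

We begin with the upper bound, which is proved in Appendix B.

**Theorem 1 (Unbiasedness and efficiency).** *Let $\Lambda=\tau^9\log(2\tau)\log T$. There is a decoder that is unbiased on every Markov pair and that, on $\mathcal C(\tau,k)$, satisfies*
$$\mathbb E[N]\le C\Big(\Lambda+\sqrt{\Lambda D/M}\Big).$$
*The same statement holds with $(\Lambda,D)$ replaced by $(\tau\log T,\,S)$.*

The decoder is outlined below. Appendix B specifies its parameters $n,\ell,\tau_0$ and the moves made on the marked intervals.

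> **Algorithm 1: Track-and-Connect Decoding**
>
> 1. Cut $[T]$ into blocks of $\ell$ steps, the last possibly shorter. Cut every block but the last into *periods*, each made of $\tau_0$ burn-in steps and a *window* of $\tau$ steps. Independently mark a uniformly random subinterval of each window.
> 2. In all blocks at once, run $n$ independent target trajectories, called *tracks*, from the state $x_0$.
> 3. In all blocks at once, run $n$ *connectors*. Connector $i$ starts where track $i$ of the previous block ends, or at $x_0$ in the first block. On each marked interval it uses the tracks of its own block as drafts. If it ends the interval at the same state as a track, it *merges* with the first such track and follows it to the end of the block.
> 4. Output connector 1 of the first block. Whenever the current connector has merged with track $i$, continue with connector $i$ of the next block. If it has not merged, sample all remaining tokens autoregressively.

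### 3.1 Optimality

The next theorem shows that no other use of the oracle gives a smaller exponent. Its proof is in Appendix C.

**Theorem 2 (Oracle call lower bound).** *For $2\le k\le\tau\le T$,*
$$N^*_0\ \ge\ c\,\min\Big\{\frac{Tk}{\tau},\ \frac{\sqrt{D_*}}{M}\Big\}.$$

Autoregressive decoding takes $T$ calls, so the two theorems combine as follows.

**Corollary 1.** *Fix $\tau\ge k\ge2$ and $M$, and let $\tau\le T\le e^{\sqrt S}$. With constants depending only on $\tau$ and $M$,*
$$\min\{T,\ S^{(1-1/k)/2}\}\ \lesssim\ N_0^*\ \lesssim\ \min\{T,\ S^{(1-1/k)/2}\sqrt{\log T}\}.$$

**Takeaways.** For $T\lesssim\sqrt D$, a cost linear in $T$ is unavoidable for every decoder, whether or not it is rejection-based. Beyond that horizon the optimal cost almost stops growing, while SD continues to pay for each token. For example, when $T=S^2$, formula (1) gives $\Theta(T)$ rejections on the instances of Appendix C. With $k=2$, Algorithm 1 decodes the same instances in $O(T^{1/8}\sqrt{\log T})$ calls.

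Mixing is necessary for a saving over both trivial decoders.

**Proposition 1.** *Over all Markov pairs, the minimax cost of unbiased decoding is $\Theta(\min\{T,\lceil S/M\rceil\})$.*

### 3.2 Analysis for batch decoding

The batch algorithm of [1] saturates: its expected number of rejections need not vanish as $M\to\infty$ [1, Proposition 1]. On mixing Markov targets, batching is much more valuable. For fixed $\tau$, Theorem 1 improves by a factor $\sqrt M$ until it reaches $O(\log T)$ calls at $M=D$. Theorem 2 shows that the gain cannot exceed a factor $M$, up to logarithms.

## 4 Analysis on the Optimal Call–Bias Tradeoff

For a single token, [1, Theorem 5] finds a linear tradeoff between rejection probability and bias. For whole sequences there is a trivial linear tradeoff: with probability $\delta$, output anything and make no call. This gives $N_\delta^*\le(1-\delta)N_0^*$. Appendix D shows that little more is possible.

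**Theorem 3 (Call–bias tradeoff).** *Let $2\le k\le\tau$, $T\ge\tau S^2$ and $0\le\delta\le1-6/S$. Then*
$$N^*_\delta\ \ge\ \Big(1-\delta-\frac6S\Big)\Big(\frac{c\sqrt{D_*}}{M}-1\Big).$$

**Takeaways.** Up to the gap between Theorems 1 and 2, and away from $\delta=1$, the minimax Pareto front is the line $(1-\delta)N_0^*$. Even a bias of $0.99$ leaves the exponent of $S$ unchanged.

## 5 Discussions

**On the remaining gaps.** Our bounds determine the exponent of $S$ whenever $\tau$, $M$ and $\log T$ are $S^{o(1)}$. They leave a factor $\sqrt{\log T}$, a factor $\sqrt M$ and a polynomial in $\tau$. We have not optimized the power of $\tau$, and we do not know the optimal cost for polynomially large batches or mixing times.

**On the Markov assumption.** Theorems 2 and 3 apply to any larger class of autoregressive models. Theorem 1 needs different prefixes to share rows. For a transformer, the state would be the whole context, and the bound would be uninformative. It remains open which weaker forms of sharing allow a similar saving.

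## References

1. M. Yin, M. Chen, K. Huang, M. Wang. A theoretical perspective for speculative decoding algorithm. NeurIPS 2024. arXiv:2411.00841.
2. Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. ICML 2023.
3. C. Chen et al. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318.
4. Z. Sun et al. Block verification accelerates speculative decoding. ICLR 2025. arXiv:2403.10444.
5. R. Thomas, D. Hidary, A. Pal. Greedy multi-path block verification for faster decoding in speculative sampling. arXiv:2602.16961.
6. Z. Sun et al. SpecTr: Fast speculative decoding via optimal transport. NeurIPS 2023.
7. X. Miao et al. SpecInfer: Accelerating large language model serving with tree-based speculative inference and verification. ASPLOS 2024.
8. S. Pankratov, D. Alistarh. Speculative decoding speed-of-light: Optimal lower bounds via branching random walks. arXiv:2512.11718.
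9. T. Pan. The budget decides the drafter: Cross-entropy rates for speculative decoding. arXiv:2612.04869.
10. A. Santilli et al. Accelerating transformer inference for translation via parallel decoding. ACL 2023.
11. Y. Fu, P. Bailis, I. Stoica, H. Zhang. Break the sequential dependency of LLM inference using lookahead decoding. ICML 2024.
12. R. M. Neal. Circularly-coupled Markov chain sampling. Technical report, 1999, revised 2002. arXiv:1711.04399.
13. A. Das Sarma, D. Nanongkai, G. Pandurangan, P. Tetali. Distributed random walks. Journal of the ACM, 2013.
14. A. S. Biswas, E. Pyne, R. Rubinfeld. Local access to random walks. arXiv:2102.07740.
15. N. Anari, R. Gao, A. Rubinstein. Parallel sampling via counting. STOC 2024.
16. C. Wen, W. Liang, J. Lu, Z. Lin. Serial depth of adaptive parallel sampling: Lower bounds and schedules for masked diffusion models. arXiv:2608.25505.

---

# Appendix

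## A Proof Sketch

### A.1 Proof sketch of Theorem 1

Rejections cut a mixing window into at most $k$ legs. A single target row, together with $p$, gives a proposal law for the endpoint of a leg. There are two cases. If some leg spreads over $S^{1/k}$ states, two such proposals overlap by about $1/D$. If none does, the first $k-1$ legs reach at most $D$ states, and mixing forces the same overlap on the last leg.

A connector facing $n$ tracks therefore merges within about $D/n$ periods. Running $n$ trajectories through a block of length $\ell$ takes $n/M+\ell$ calls if their starts are staggered. Balancing the two terms gives $\sqrt{D/M}$.

### A.2 Proof sketch of Theorems 2 and 3

The target walks through a random layered graph with $W\approx D$ nodes per layer. Take $M=1$. In $r$ calls, a decoder can follow at most $r$ edges one after another, so its output must repeatedly enter regions that were explored earlier.

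Entering at a node with no other known incoming edge accounts for only an $r^2/W$ fraction of the path. If $r\ll\sqrt W$, at least about one output node in $r$ must therefore have a second known incoming edge. This raises the average in-degree along the output by about $1/r$. Everything else the decoder has learned can lower that average by only $r/W$. Matching the target law thus forces $r^2\gtrsim W$.

## B Proof of Theorem 1

### B.1 Every window contains a flat interval

Let $m_t=\min\{p_t,q_t\}$ entrywise. This is the sub-stochastic kernel of an accepted SD step. For $a\le b$, define
$$K_{a,b}=q_a\,p_{a+1}\cdots p_b,\qquad A_{a,b}=q_a\,m_{a+1}\cdots m_b.$$
Entrywise, $A_{a,b}\le K_{a,b}$ and $A_{a,b}\le q_{a:b}$. The decoder can compute $K_{a,b}(u,\cdot)$ from the single row $q_a(u,\cdot)$.

Call $[a,b]$ *$(\kappa,\gamma)$-flat* if there are a strictly positive distribution $\rho$ on $\mathcal V$ and a set $G\subseteq\mathcal V^2$ such that
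$$K_{a,b}(u,z)\le\kappa\rho(z)\ \text{ for }(u,z)\in G,\qquad \sum_{(u,z)\in G}\mu_{a-1}(u)A_{a,b}(u,z)\ge\gamma.$$

**Lemma 1.** *Let $(p,q)\in\mathcal C(\tau,k)$ and $\gamma=1/(12\tau^2)$. Every window $[s+1,s+\tau]\subseteq[T]$ contains a $(5D/\gamma,\gamma)$-flat interval.*

*Proof.* Write $Q=q_{s+1:s+\tau}$ and $\mu=\mu_{s+\tau}$, and put
$$\rho(z)=\tfrac15\big(1/S+4\mu(z)\big).$$
Let $X$ be the output of SD. Partition the window into intervals, called *legs*, by starting a leg at step $s+1$ and at every later step with a rejection. By (B), applied at time $s+1$, there are at most $k$ legs with probability at least $1/2$.

Since $\mu$ is a mixture of rows of $Q$, property (A) gives ${\sf TV}(Q(u,\cdot),\mu)\le1/4$ for every $u$. The set $E_u=\{z:Q(u,z)>4\mu(z)\}$ therefore satisfies
$$\tfrac34Q(u,E_u)\le Q(u,E_u)-\mu(E_u)\le\tfrac14.$$
So, with probability at least $1/2-1/3=1/6$, there are at most $k$ legs and $Q(X_s,X_{s+\tau})\le4\mu(X_{s+\tau})$.

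We claim that on this event some leg $[a,b]$ satisfies
$$A_{a,b}(X_{a-1},X_b)\le5D\rho(X_b).\tag{2}$$
Call the left side the weight of the leg. A leg of weight at most $S^{-1/k}=D/S$ satisfies (2). Suppose instead that all weights exceed $S^{-1/k}$. Their product is at most $Q(X_s,X_{s+\tau})$. The last leg then has weight at most $S^{(k-1)/k}\cdot4\mu(X_{s+\tau})$, so it satisfies (2).

The window has at most $\tau^2$ subintervals. Hence some fixed $[a,b]$ is a leg satisfying (2) with probability at least $1/(6\tau^2)=2\gamma$. Being a leg requires acceptance at steps $a+1,\dots,b$. It follows that
$$G_0=\{(u,z):A_{a,b}(u,z)\le5D\rho(z)\}$$
has mass at least $2\gamma$ under the measure $\mu_{a-1}(u)A_{a,b}(u,z)$. The pairs with $A_{a,b}<\gamma K_{a,b}$ have mass at most $\gamma$. Removing them from $G_0$ gives the required set $G$. ∎

### B.2 The moves on a marked interval

Outside marked intervals, tracks and unmerged connectors sample directly from the target rows, with independent randomness. Now fix a marked interval $[a,b]$ and drop the subscripts of $K$ and $A$.

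**Endpoint-first move.** A trajectory at state $u$ at time $a-1$ proceeds as follows.

1. It obtains an endpoint $Z$ with law $K(u,\cdot)$.
2. It draws $y_{a:b}$ from the law $q_a(u,y_a)\prod_{t=a+1}^bp_t(y_{t-1},y_t)$, conditioned on $y_b=Z$.
3. It moves to $y_a$ and verifies $y_{a+1},\dots,y_b$ in order by the SD rule. At the first rejection it takes the SD correction, and it then samples directly from $q$ through step $b$.

Steps 2 and 3 use fresh randomness. Averaged over $Z$, the token $y_a$ is a target sample and $y_{a+1:b}$ is an ordinary draft. The resulting segment therefore has the target law. Given $Z=z$, no rejection occurs with probability $A(u,z)/K(u,z)$, and in that case the segment ends at $z$.

**Choosing the endpoints.** Let the tracks be at $u_1,\dots,u_n$, and consider an unmerged connector at $u_0$. Write $K_i=K(u_i,\cdot)$. The tracks draw their endpoints $Z_i\sim K_i$ independently. The connector examines $Z_1,\dots,Z_n$ in order, and accepts $Z_i$ with probability $\omega(Z_i)$, where
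$$\omega(z)=\frac{K_0(z)}{2\sum_{j=0}^nK_j(z)}\qquad(0/0=0).$$
Its endpoint $Z_0$ is the first accepted value.

Put $\theta_i=\sum_zK_i(z)\omega(z)$ and $\pi_i=\prod_{1\le j<i}(1-\theta_j)$. Since $\sum_{i\ge1}\theta_i\le1/2$, we have $\pi_i\ge1/2$. The connector accepts the value $z$ from track $i$ with probability $\pi_iK_i(z)\omega(z)$. The sum of these probabilities is
$$\nu(z)=\sum_{i=1}^n\pi_iK_i(z)\omega(z)\le K_0(z)/2.$$
If nothing is accepted, the connector draws $Z_0$ from the normalization of $K_0-\nu$. Thus $Z_0$ has law $K_0$, as the move requires.

**Lemma 2.** *Let $[a,b]$ be $(\kappa,\gamma)$-flat. Suppose that $u_0,\dots,u_n$ are independent, with laws $\lambda_0,\dots,\lambda_n$, each within total variation distance $\gamma/4$ of $\mu_{a-1}$. Then the connector merges at time $b$ with probability at least*
$$\frac{n\gamma^2}{16(2\kappa+n)}.$$

*Proof.* The connector merges if it accepts some $Z_i$ and neither it nor track $i$ has a rejection. Given the states $u_0,\dots,u_n$, this has probability at least
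$$\frac14\sum_{i=1}^n\sum_z\frac{A(u_0,z)A(u_i,z)}{\sum_{j=0}^nK(u_j,z)}.$$
Keep only the terms with $(u_0,z),(u_i,z)\in G$. In these terms, the indices $j=0$ and $j=i$ contribute at most $2\kappa\rho(z)$ to the denominator. Define
$$g_j(z)=\sum_{u:(u,z)\in G}\lambda_j(u)A(u,z),\qquad\beta=\sum_{j=1}^n\lambda_jK.$$
By independence, and Jensen's inequality for the remaining indices, the merging probability is at least
$$\frac14\sum_{i=1}^n\sum_z\frac{g_0(z)g_i(z)}{2\kappa\rho(z)+\beta(z)}.$$
The rows of $A$ have mass at most one, so
$$\sum_z\min\{g_0(z),g_i(z)\}\ \ge\ \gamma-{\sf TV}(\lambda_0,\mu_{a-1})-{\sf TV}(\lambda_i,\mu_{a-1})\ \ge\ \gamma/2.$$
The denominators sum over $z$ to $2\kappa+n$. By Cauchy–Schwarz, each inner sum is at least $(\gamma/2)^2/(2\kappa+n)$. ∎

### B.3 Unbiasedness

Condition on the marked intervals. Call each marked interval, and each step outside them, an *epoch*. Consider one block and condition on the earlier blocks. This fixes the index and starting state of the connector that the output will use. The randomness of the present block is still fresh.

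Reveal the tracks and this connector, together with their random choices, one epoch at a time. Given everything revealed, the next epoch of each track has the target law from its current state. By Section B.2, so does the next epoch of an unmerged connector. A merged connector copies a track that is at the same state, so the same holds for it.

The connector's path through the block therefore has the target law given the earlier blocks. The autoregressive fallback also has the correct conditional law. Induction over blocks shows that the output has law $q$. This argument uses neither (A) nor (B).

### B.4 Expected number of calls

Take
$$\gamma=\frac1{12\tau^2},\qquad\tau_0=\tau\lceil\log_4(4/\gamma)\rceil,\qquad n=\big\lceil\min\{D,\sqrt{\Lambda DM}\}\big\rceil\le2D.$$

**Merging.** Condition on the past at the start of a period, with the connector still unmerged. With probability at least $\tau^{-2}$, the marked interval is the flat interval of Lemma 1. Until that interval begins, the connector and the tracks move independently.

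The largest total variation distance between two rows is submultiplicative under products of stochastic matrices. By (A), the laws of these trajectories at time $a-1$ are therefore within $\gamma/4$ of $\mu_{a-1}$. Lemma 2 applies with $2\kappa+n\le12D/\gamma$. The connector thus merges in this period with conditional probability at least
$$\alpha=\frac{n\gamma^3}{192\,\tau^2D}.$$

Let a block consist of $\lceil2\log T/\alpha\rceil$ periods, so that $\ell=O(\Lambda D/n)$. In each block but the last, the connector used by the output fails to merge with probability at most $T^{-2}$. There are at most $T$ blocks, and the fallback takes at most $T$ calls. It therefore adds at most one call in expectation.

**Scheduling.** Each track or connector needs at most one row per step, namely the row of its current state. This includes the endpoint-first move, whose steps 1 and 2 use only $q_a(u,\cdot)$, the known $p$, and information from the completed tracks.

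Split the tracks of each block into $\lceil n/M\rceil$ groups of size at most $M$. Let group $g$ take its $i$-th step in call $g+i-1$. In any call, each position is used by at most one group, and different blocks use different positions. All tracks are therefore complete after $\ell+\lceil n/M\rceil$ calls. The connectors are then scheduled in the same way. Hence
$$\mathbb E[N]\le2\big(\ell+\lceil n/M\rceil\big)+1=O\big(\Lambda+\sqrt{\Lambda D/M}\big).$$

**The second bound.** Always mark the last step of the window. A single step is $(S,1)$-flat, with $\rho$ uniform and $G=\mathcal V^2$. With $\tau_0=\tau$ and $n\le2S$, Lemma 2 lets us take $\alpha=n/(64S)$. The same calculation then gives the bound with $(\tau\log T,S)$ in place of $(\Lambda,D)$. ∎

## C Lower Bound

### C.1 The hard instances

Set
$$d=\big\lceil1000\max\{S^{1/k},k\log S\}\big\rceil,\qquad W=\lfloor S/d\rfloor,$$
$$L=\min\Big\{(k-1)\Big\lfloor\frac T{\tau-1}\Big\rfloor,\ S^2\Big\},\qquad r=\Big\lfloor\frac18\min\Big\{L,\frac{\sqrt W}M\Big\}\Big\rfloor.$$
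Since $S/d\ge D_*/1001$ and $(k-1)\lfloor T/(\tau-1)\rfloor\ge Tk/(4\tau)$, we have
$$r+1\ge c\min\{Tk/\tau,\ \sqrt{D_*}/M\}.\tag{3}$$
Assume for now that $r\ge1$. Then
$$S\ge64000,\qquad r\le L/8,\qquad M^2r^2/W\le1/64.\tag{4}$$

Partition $Wd$ of the tokens, including $x_0$, into $W$ *cells* of size $d$. The remaining tokens are never produced by $q$, and their rows copy that of $x_0$. We replace them by $x_0$ in queries and outputs, which changes no answer and does not increase the bias.

The *secret steps* $t_1<\dots<t_L$ are the first $L$ positive integers whose residue modulo $\tau-1$ lies in $\{0,\dots,k-2\}$. Let $F=(F_1,\dots,F_L)$ be independent, uniformly random maps from the $Wd$ tokens to the cells. Define the pair $(p,q)$ as follows.

- At step $t_j$, the target moves from $u$ to a uniform token of the cell $F_j(u)$. The draft is uniform on $\mathcal V$.
- At every other step before $t_L$, both models move to a uniform token of the current cell.
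- At every step after $t_L$, both models move to $x_0$.

The draft does not depend on $F$. Rejections occur only at secret steps, and any $\tau-1$ consecutive steps contain at most $k-1$ of them. So (B) always holds. By (1), SD makes $(1-d/S)L$ rejections in expectation.

**Lemma 3.** *Let $\mathcal G$ be the event that $(p,q)\in\mathcal C(\tau,k)$. Then $\mathbb P(\mathcal G^c)\le S^{-3}$.*

*Proof.* We must check (A). If a window contains a step after $t_L$, its kernel has identical rows. In any other window, the first step leads to the uniform law on one cell, and the remaining $\tau-1$ steps contain exactly $k-1$ secret steps. The law stays uniform within each cell. It suffices to show that any $k-1$ consecutive maps take any starting cell to a law within $1/8$ of the uniform law $U$ on cells.

Fix the starting cell and the first map. Let $\lambda_i$ be the law on cells after $i$ maps. To obtain $\lambda_{i+1}$, each of the $d$ tokens of each cell $w$ sends mass $\lambda_i(w)/d$ to an independent uniform cell. Therefore
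$$\mathbb E\big[\|\lambda_{i+1}-U\|_2^2\mid\lambda_i\big]\le\frac{\|\lambda_i\|_2^2}d=\frac{\|\lambda_i-U\|_2^2+1/W}d.$$
Iterating gives
$$W\,\mathbb E\|\lambda_{k-1}-U\|_2^2\le\frac W{d^{k-1}}+\frac1{d-1}\le\frac1{64},$$
and so $\mathbb E\,{\sf TV}(\lambda_{k-1},U)\le1/16$.

Now reveal the values of the maps one at a time, map by map. Changing the value of map $i+1$ at a token of cell $w$ changes ${\sf TV}(\lambda_{k-1},U)$ by at most $\lambda_i(w)/d$. These numbers are predictable bounds on the ranges of the Doob martingale increments, and their squares sum to at most $(k-1)/d$. The Azuma–Hoeffding inequality gives
$$\mathbb P\big({\sf TV}(\lambda_{k-1},U)>1/8\big)\le e^{-d/(128k)}\le S^{-7}.$$
A union bound over at most $LW\le S^3$ choices finishes the proof. ∎

### C.2 A fast decoder must use collisions

View $F$ as a layered graph with nodes $(j,w)$, where $0\le j\le L$ and $w$ is a cell. For each $j\ge1$, a token $u$ in cell $w$ gives an edge from the *tail* $(j-1,w)$ to the *head* $(j,F_j(u))$. A call reveals at most $M$ edges per layer, and nothing else about $F$.

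A sequence $x$ selects the edge $e_j=x_{t_j-1}$ in layer $j$. Call $x$ *valid* if $q(x)>0$. The edges of a valid sequence form a path.

Run any decoder on the random instance, and append one call that queries its output. Let $N'=N+1$. Let $R$ be the number of queried edges, other than the output edges, that share their head with an output edge.

**Lemma 4.** *There is a random variable $\Gamma\ge0$ with $\mathbb E\Gamma\le L/64$ and $\mathbb P(\Gamma>L/4)\le5r/L$ such that, whenever the output is valid and $N'\le r$,*
$$2rR+\Gamma\ge3L/4.$$

*Proof.* **Step 1: credits.** At any moment, call an edge *known* if it has been queried. Call it *solitary* if it is known and no other known edge has the same head.

Consider the moment just before call $i$ is answered. If a node $v$ has no known incoming edge, let $h_i(v)$ be the length of the longest path of solitary edges starting at $v$, capped at $8r$. For all other nodes, let $h_i(v)=0$.

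Such paths from different starting nodes are edge-disjoint. Indeed, two of them that share an edge agree when traced backwards until one reaches its start. That node has no known incoming edge, so the other path starts there too. Hence $\sum_vh_i(v)\le LM(i-1)$.

Let $o_i(v)=1$ if $v$ is the tail of an edge submitted in call $i$, and $o_i(v)=0$ otherwise. Then $\sum_vo_i(v)\le LM$. An edge first queried in call $i$, whose head turns out to be $v$, receives the *credit* $2h_i(v)+o_i(v)$. Let $\Gamma$ be the total credit over the calls $i\le r$.

Given the history and the submitted queries, the new heads are independent and uniform in their layers, with at most $M$ per layer. The conditional mean of the total credit in call $i$ is therefore at most $(M/W)\cdot LM(2i-1)$. By (4), these conditional means sum to at most
$$LM^2r^2/W\le L/64.$$
This bounds $\mathbb E\Gamma$. Each credit lies in $[0,17r]$, so the conditional variance in a call is at most $17r$ times its conditional mean. Thus $\Gamma$ minus the sum of the conditional means has mean zero and variance at most $17rL/64$. Chebyshev's inequality gives
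$$\mathbb P(\Gamma>L/4)\le\frac{17rL/64}{(15L/64)^2}\le\frac{5r}L.$$

**Step 2: covering the path.** Suppose that the output is valid and $N'\le r$. Cut its path into $\lceil L/(8r)\rceil$ pieces of at most $8r$ edges. Delete the edges that are not solitary after the last call, of which there are at most $R$. What remains is at most $R+\lceil L/(8r)\rceil$ runs of consecutive edges.

The *date* of an edge is the call in which it was first queried. An edge is a *record* if its date is at least that of every earlier edge in its run. Let $f$ be a record with date $i$ and head $v$. Let $g$ be the number of non-records that immediately follow it in the run.

These $g$ edges were known before call $i$. They were also solitary then, because they are solitary at the end. The node $v$ had no known incoming edge before call $i$, because $f$ is solitary at the end. Hence $g\le h_i(v)$.

Suppose that the next record in the run also has date $i$. If $g=0$, then $o_i(v)=1$. If $g\ge1$, then $1+g\le2h_i(v)$. In both cases, $1+g$ is at most the credit of $f$.

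Every other record is the last of its date in the run, so the run has at most $r$ of them. For each of these, $g$ is at most its credit. A run therefore has length at most $r$ plus its total credit. Summing over runs,
$$L\le R+r\Big(R+\frac L{8r}+1\Big)+\Gamma\le2rR+\frac L4+\Gamma.\qquad∎$$

### C.3 Proof of Theorem 2

For a sequence with edges $e_1,\dots,e_L$, define the centered total in-degree
$$\Delta=\sum_{j=1}^L\ \sum_{u\ne e_j}\Big(\mathbf 1\{F_j(u)=F_j(e_j)\}-\frac1W\Big),$$
where $u$ ranges over the $Wd$ tokens in cells. Always $|\Delta|\le LS$.

**Under the target.** Draw $F$, and then draw the sequence from $q$. The map $F_j$ is independent of $(F_1,\dots,F_{j-1},e_1,\dots,e_j)$. Given these variables, the $j$-th term of $\Delta$ is a centered $\mathrm{Binomial}(Wd-1,1/W)$ variable. Therefore
$$\mathbb E_{\rm target}\Delta=0,\qquad\mathbb E_{\rm target}\Delta^2\le Ld.\tag{5}$$

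**Under the decoder.** Let $J$ be the number of queried edges other than the output edges, so that $J\le L\min\{MN',S\}$. Let $\Xi$ be the contribution of the unqueried edges to $\Delta$. Given the decoder's randomness and all answers, the unqueried values of $F$ are independent and uniform. Hence
$$\Delta=R-J/W+\Xi,\qquad\mathbb E\,\Xi=0,\qquad\mathbb E\,\Xi^2\le Ld.\tag{6}$$

**Comparing the two.** Suppose that the decoder is unbiased on the class, and that $\mathbb E[N'\mid F]\le r/2$ for every $F\in\mathcal G$. The two laws of the sequence agree on $\mathcal G$. Lemma 3 and (5) then give $\mathbb E\Delta\le2L/S^2$. Also, $\mathbb EJ\le LMr/2+L/S^2$. By (4) and (6),
$$2r\,\mathbb ER\le\frac{6rL}{S^2}+\frac{LMr^2}W\le\frac L{32}.$$
By Markov's inequality, the event $\mathcal G\cap\{N'\le r\}$ has probability at least $1/3$. On this event the output is almost surely valid. Taking expectations in Lemma 4 yields
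$$\frac L4\le2r\,\mathbb ER+\mathbb E\Gamma\le\frac L{32}+\frac L{64},$$
a contradiction. Thus $N_0^*+1\ge r/2$, an inequality that is trivial when $r=0$.

Finally, $N_0^*\ge1$. To see this, let the draft always emit $x_0$, and take two targets that do the same except that they emit different fixed tokens at step 1. Both pairs are in the class. Their outputs differ, so an unbiased decoder almost surely makes a call. Combining these two bounds with (3) proves the theorem. ∎

### C.4 Proof of Proposition 1

Autoregressive decoding takes $T$ calls, and reading all relevant rows takes $\lceil S/M\rceil$ calls.

For the lower bound we use a standard pointer-chasing instance. Let $p$ be uniform, and let $q_t$ apply an independent, uniformly random permutation $\sigma_t$. The output must be the path $x_t=\sigma_t(x_{t-1})$, so at least one call is needed. Append a call on the output, and put $r'=\lfloor\min\{T/8,S/(9M)\}\rfloor$.

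Before a call $i\le r'$, let $f$ be the first step whose path edge is unknown, if there is one. Condition on the history, the submitted queries and all $\sigma_t$ with $t>f$. Then $x_f$ is uniform on at least $S-Mr'\ge8S/9$ values. The same holds for every later $x_t$, because the maps are bijections.

The call therefore finds at most $1+9TM/(8S)$ new path edges in expectation. The first $r'$ calls find at most $T/4$ in expectation, so they find all $T$ with probability at most $1/4$. Hence $\mathbb E[N]\ge3r'/4$ on some instance. ∎

## D Proofs of Section 4

*Proof of Theorem 3.* Use the instances of Appendix C. Since $T\ge\tau S^2$, we have $L=S^2$, and (3) gives $r\ge c\sqrt{D_*}/M-1$. We may assume that $r\ge1$.

Let $\mathcal E$ be the event that the sequence is valid and $\Delta<L/(10r)$. Under the target, (5) and Chebyshev's inequality show that $\mathcal E$ fails with probability at most
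$$\frac{100r^2d}{L}\le\frac{100\,Wd}{64\,S^2}\le\frac2S.\tag{7}$$
For each $F\in\mathcal G$, the decoder's output law is within $\delta$ of $q$. Under the decoder, therefore,
$$\mathbb P(\mathcal G\cap\mathcal E)\ge1-\delta-2/S-S^{-3}.$$

Suppose that $\mathcal E$ holds, $N'\le r$ and $\Gamma\le L/4$. Lemma 4 gives $R\ge L/(4r)$, and (4) gives $J/W\le L/(64r)$. By (6),
$$\Xi<\Big(\frac1{10}-\frac14+\frac1{64}\Big)\frac Lr<-\frac L{10r}.$$
By (6) and the calculation in (7), this has probability at most $2/S$. Moreover, $\mathbb P(\Gamma>L/4)\le5r/S^2\le1/S$. It follows that
$$\mathbb P\big(\mathcal G\cap\{N'>r\}\big)\ge1-\delta-6/S.$$
Since $N'>r$ means $N\ge r$, some instance in $\mathcal C(\tau,k)$ has $\mathbb E[N]\ge(1-\delta-6/S)\,r$. ∎
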